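# ON THE LIMITING ROOTS AND THE CONVERGENCE CURVE OF A CONJUGATE GRADIENT METHOD FOR A CLASS OF HIGHLY NONNORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the orthogonal polynomials and the residual polynomials of a conjugate gradient method, such as GMRES, at step $j\sim tn$ for sequences of highly nonnormal $n\times n$ matrices of bounded norm. We assume that the determinant and the adjugate of $zI-A$ have continuous exponential growth rates, that the resolvent grows exponentially on almost all of the limiting spectrum, and that the norm being minimized is not exponentially ill-conditioned. For a complex Gaussian right-hand side, and with the origin exterior to the limiting pseudospectra, we determine the limiting convergence curve and the common limiting distribution of the two sets of roots. The formulas hold up to an explicit time $t_*$, at which superlinear convergence begins, and beyond it under further geometric conditions. For a banded Toeplitz matrix whose symbol traces a Jordan curve, they give the convergence curve for all $0<t<1$ and the roots for all but countably many $t$. The roots that have not found eigenvalues lie on a free boundary around the remaining spectrum. For the Grcar matrix the formulas are proved for $t<t_*$, and $t_*\ge 1/4$. An example shows that, in general, pseudospectra do not determine the iteration after $t_*$.

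*Key words:* orthogonal polynomials, residual polynomials, Ritz values, GMRES, superlinear convergence, Toeplitz matrices, constrained equilibrium measure

## 1. Introduction

### 1.1. Motivation

Consider an $n\times n$ system $Ax=b$, with any preconditioner absorbed into $A$ and with initial guess zero. Given a Hermitian positive definite (HPD) matrix $B$, a conjugate gradient method minimizes the $B$-norm of the error $e_j$ over the $j$th Krylov subspace. It produces two polynomials:

$$\phi_j \ \text{ minimizes } \|P(A)b\|_B \text{ over monic } P \text{ of degree } j, \tag{1.1}$$

$$\rho_j \ \text{ minimizes } \|A^{-1}P(A)b\|_B \text{ over } P \text{ of degree at most } j \text{ with } P(0)=1. \tag{1.2}$$

For $B=I$ the roots of the orthogonal polynomial $\phi_j$ are the Ritz values of the Arnoldi process. For $B=A^*A$ the method is GMRES, and the roots of the residual polynomial $\rho_j$ are the harmonic Ritz values.

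Manteuffel and Otto [MaOt94] located these roots by means of the fields of values of $A$ and $A^{-1}$, and used them to estimate the spectrum. Their experiments showed more than the inclusions explain. For the Grcar matrix, both sets of roots formed arcs at a distance from the eigenvalues and reached them only when $j$ was close to $n$. They concluded that finer tools were needed. In this paper we ask what such arcs are, and what they say about convergence.

For Hermitian matrices the corresponding questions have been answered. Kuijlaars [Ku00] showed, under separation hypotheses on the eigenvalues, that the Ritz values at step $j\sim tn$ follow the constrained equilibrium measure of Rakhmanov [Ra96] and Dragnev and Saff [DrSa97]. The constraint is the eigenvalue distribution. Beckermann and Kuijlaars [BeKu01] derived superlinear convergence from the same measure. The theory extends to certain other normal matrices [HKV05]; see [Ku06] for a survey.

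No such theory can rest on eigenvalues alone when $A$ is far from normal [GPS96], [DuMe12]. Pseudospectra give upper bounds and useful heuristics [NRT92], [ReTr92], and there are detailed studies of GMRES for tridiagonal Toeplitz matrices [LiSt04], [ChSo26] and for Ginibre matrices [CGT23]. The distribution of the Ritz values of a nonnormal matrix is among the open questions in [Am26, Section 3.3]. We know of no earlier counterpart of the Hermitian limit theorems for matrices with exponentially ill-conditioned eigenvalues.

Our counterpart uses two measures. One is the limiting eigenvalue distribution $\sigma$. The other, $\tau$, is obtained from $\|\operatorname{adj}(zI-A)\|$ in the way that $\sigma$ is obtained from $|\det(zI-A)|$. The difference of their potentials is the growth rate $\psi(z)=\lim\frac1n\log\|(zI-A)^{-1}\|$. Let $U_t\ge0$ be the normalized potential of the equilibrium measure of mass $t$ constrained by $\tau$, and put

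$$W_t=\max\{U_t-\psi,\,0\}. \tag{1.3}$$

The main results are that, as $j/n\to t$,

$$\frac1n\log\|e_j\|_B\to-W_t(0),\qquad \frac1n\sum_{\text{roots }\lambda}\delta_\lambda\to\frac1{2\pi}\nabla^2W_t, \tag{1.4}$$

where the roots are those of either polynomial.

Both limits require the hypotheses of Section 2.1. The first (Section 3) holds for a generic $b$, for instance a real or complex Gaussian one, provided the determinant has its limiting growth rate at the origin. The second (Section 4) is proved for complex Gaussian $b$ and, in the case of $\rho_j$, for an exterior origin. Both hold for $t$ below an explicit threshold $t_*$. The first holds for all $t<1$ if $\psi$ vanishes on the support of $\tau$. The second holds for all but countably many $t<1$ if that support is a Jordan curve.

Section 5 verifies the hypotheses for banded Toeplitz matrices whose symbol curve has finitely many multiple points. It also shows that some condition is needed beyond $t_*$. Arithmetic is exact throughout.

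### 1.2. Notation

Matrices, vectors and polynomials depend on $n$, which is usually suppressed. We always have $n\to\infty$ and $j/n\to t\in(0,1)$.

| Symbol | Meaning |
|---|---|
| $\mathcal P_j$ | Polynomials of degree at most $j$. |
| $\langle x,y\rangle_G$ | The inner product $y^*Gx$. |
| $\chi(z)$, $M(z)$ | The determinant and the adjugate of $zI-A$. |
| $L_\mu(z)$ | The potential $\int\log\lvert z-w\rvert\,d\mu(w)$. |
| $\Delta$ | The distributional Laplacian divided by $2\pi$, so that $\Delta L_\mu=\mu$. |
| $x^+$ | $\max\{x,0\}$. |
| $\mathbb T$ | The unit circle. |

The abbreviation a.e. refers to area. Upper bounds that contain $o(1)$ or $o(n)$ and a variable $z$ are locally uniform in $z$, unless a single point is under discussion.

## 2. The Limiting Problem

### 2.1. Hypotheses

We make two assumptions on the matrices.

**(H1)** The norms $\|A\|$ are bounded. There are compactly supported probability measures $\sigma$ and $\tau$, with $e^{L_\sigma}$ and $L_\tau$ finite and continuous, such that

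$$\frac1n\log|\chi(z)|\to L_\sigma(z),\qquad \frac1n\log\|M(z)\|\to L_\tau(z)\qquad\text{a.e.} \tag{2.1}$$

Put $\psi=L_\tau-L_\sigma$ and $Z=\{\psi=0\}$. Since $|\chi(z)|\le\|zI-A\|\,\|M(z)\|$, we have $\psi\ge0$.

**(H2)** $\sigma(Z)=0$.

The second assumption says that the resolvent grows exponentially on almost all of the limiting spectrum. It excludes normal matrices.

We call a point $z$ *ordinary* if the first limit in (2.1) holds at $z$ and is finite.

Let $D$ be the unbounded component of the complement of $\operatorname{supp}\tau$. Let $K=\mathbb C\setminus D$, and let $\Gamma$ and $\Omega$ be the boundary and the interior of $K$. In $D$ the function $\psi$ is superharmonic and nonnegative, and it vanishes at infinity. The minimum principle gives

$$D\cup\Gamma\subseteq Z. \tag{2.2}$$

Problems (1.1) and (1.2) both minimize a seminorm

$$\|P\|=\|P(A)b\|_G, \tag{2.3}$$

with $G=B$ and $G=A^{-*}BA^{-1}$ respectively. We assume throughout that the relevant $G$ satisfies

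$$\|G\|,\ \|G^{-1}\|\le e^{o(n)},\qquad\text{and that}\qquad \log\|b\|=o(n). \tag{2.4}$$

For Ritz values, and for GMRES residual polynomials, $G=I$.

We call $b$ *generic* if, in addition, $\frac1n\log\|M(z)b\|\to L_\tau(z)$ a.e. A sequence of real or complex standard Gaussian vectors is almost surely generic. Indeed, for fixed $z$ the event $\|M(z)b\|<n^{-2}\|M(z)\|$ has probability $O(n^{-2})$, as does the event $\|b\|\notin[n^{-2},n]$. The claim follows from the Borel–Cantelli lemma and Fubini's theorem.

### 2.2. Subharmonic Functions

We use four standard facts.

**(P1)** A sequence of subharmonic functions on a domain that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{loc}$ and a.e. to a subharmonic function. If $v_n\to v$ in $L^1_{loc}$, then $\limsup\max_F(v_n-h)\le\max_F(v-h)$ for compact $F$ and continuous $h$ [Ho90, Theorem 4.1.9]. A *limit* of a sequence will mean a subsequential limit of this kind.

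**(P2)** Suppose that $v_n\le o(1)$ on a domain, and that $v_n(z_n)\to0$ for points $z_n$ in a fixed compact subset. Then $v_n\to0$ in $L^1_{loc}$. This follows from (P1) and the maximum principle.

**(P3)** Let $v_1,v_2$ be locally bounded and subharmonic, and let $v=\max\{v_1,v_2\}$. Then $\Delta v=\Delta v_1$ on the Borel set $\{v_1>v_2\}$, and $\Delta v\ge\Delta v_1$ on $\{v_1\ge v_2\}$. See [BeTa87] and [GuZe17, Chapter 3].

**(P4)** If $v$ is subharmonic on $\mathbb C$ and $\xi\in\Gamma$, then $v(\xi)=\limsup_{D\ni z\to\xi}v(z)$, because a domain is not thin at its boundary points [Ra95, Theorem 3.8.3].

By (P1) and (H1),

$$\|M(z)\|\le e^{n(L_\tau(z)+o(1))}. \tag{2.5}$$

### 2.3. The Constrained Equilibrium Measure

If $0\le\mu\le\tau$, then $L_\mu=L_\tau-L_{\tau-\mu}$ is both upper and lower semicontinuous, and hence continuous. Among such measures of mass $t$, let $\mu_t$ minimize the energy $-\int L_\mu\,d\mu$. Put

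$$\nu_t=\tau-\mu_t,\qquad c_t=\min_{\mathbb C}L_{\mu_t},\qquad U_t=L_{\mu_t}-c_t, \tag{2.6}$$

and define $W_t$ by (1.3). Let $\omega$ be the equilibrium measure of $K$, let $g=L_\omega-\log\operatorname{cap}K$ be the Green function, and put

$$t_*=\max\{t\ge0:\ t\omega\le\tau\}. \tag{2.7}$$

The next lemma is essentially contained in [Ra96] and [DrSa97]. We include the short proof.

**Lemma 2.1.**

(i) *$U_t\ge0$, and $U_t=0$ on $\operatorname{supp}\nu_t$.*

(ii) *$L_\tau-U_t$ is the largest subharmonic function $v$ on $\mathbb C$ with $v\le L_\tau$ and $v\le(1-t)\log^+|z|+O(1)$.*

(iii) *$U_t(z)$ is convex in $t$, and $U_s\le(s/t)U_t$ for $s<t$.*

(iv) *If $t\le t_*$, then $\mu_t=t\omega$, $U_t=tg$, and $U_t=0$ on $K$. If $t>t_*$, then $U_t>tg$ on $D$.*

*Proof.* The minimum $c_t$ is attained on $\operatorname{supp}\mu_t$. If $L_{\mu_t}>c_t$ at a point of $\operatorname{supp}\nu_t$, we could lower the energy by moving a little mass toward that point. This gives (i).

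The function $L_\tau-U_t=L_{\nu_t}+c_t$ is a competitor in (ii). For any other competitor, $v-L_{\nu_t}-c_t$ is subharmonic off $\operatorname{supp}\nu_t$, bounded above, and nonpositive on $\operatorname{supp}\nu_t$. It is therefore nonpositive everywhere. Statement (iii) follows by taking convex combinations of competitors, with $L_\tau$ as the competitor for $t=0$.

If $t\omega\le\tau$, then $g$ is continuous. It vanishes on $K$ outside a polar set, hence on $\operatorname{supp}\tau$, and hence on $K$. The proof of (ii) then applies to $L_\tau-tg$, so $U_t=tg$.

For any $t$, the function $U_t-tg$ is bounded and harmonic in $D$, and it is nonnegative by the extended minimum principle. Suppose it vanishes at one point, and thus in all of $D$. Then $U_t=0$ on $\Gamma$ outside a polar set, and consequently on $\Omega$. Hence $U_t=tg$ a.e., and $t\omega=\mu_t\le\tau$. $\square$

**Corollary 2.2.** *Assume (H1). If $Q\in\mathcal P_{n-j-1}$ and $|Q(z)|\le e^{o(n)}\|M(z)\|$, then $|Q|\le e^{n(L_\tau-U_t+o(1))}$.*

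*Proof.* By (2.5) and the bound on the degree, every limit of $\frac1n\log|Q|$ is a competitor in Lemma 2.1(ii). Now apply (P1). $\square$

## 3. The Convergence Curve

In this section we find the exponential size of

$$k_j(z)=\sup\{|P(z)|:\ P\in\mathcal P_j,\ \|P\|\le1\},\qquad m_j=\min\{\|P\|:\ P\text{ monic of degree }j\}. \tag{3.1}$$

In problem (1.1), $m_j=\|\phi_j(A)b\|_B$. In problem (1.2), $\|e_j\|_B=1/k_j(0)$.

### 3.1. An Arbitrary Right-Hand Side

One inequality needs neither (H2) nor genericity.

**Theorem 3.1.** *Assume (H1) and (2.4). At every ordinary point $z_0$,*

$$\liminf\frac1n\log k_j(z_0)\ge W_t(z_0).$$

*Moreover, $\limsup\frac1n\log m_j\le c_t$.*

*Proof.* Constant polynomials give $k_j(z_0)\ge1/\|b\|_G=e^{o(n)}$. We may suppose that $k_j(z_0)$ is finite. Then there is a vector $w$ with $\|w\|_G=k_j(z_0)$ such that $\langle P(A)b,w\rangle_G=P(z_0)$ for all $P\in\mathcal P_j$. Put

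$$Q(z)=\chi(z)-(z-z_0)\langle M(z)b,w\rangle_G .$$

Expansion at infinity gives

$$\langle(zI-A)^{-1}b,w\rangle_G=\frac1{z-z_0}+O(z^{-j-2}),$$

so $Q\in\mathcal P_{n-j-1}$. Corollary 2.2 applies to $Q/k_j(z_0)$. Since $Q(z_0)=\chi(z_0)$, the lower limit is at least $U_t(z_0)-\psi(z_0)$. This proves the first assertion.

If $m_j>0$, let $P$ be the monic minimizer and put $Q(z)=\langle M(z)b,P(A)b\rangle_G/m_j$. By orthogonality, $Q$ has degree $n-j-1$ and leading coefficient $m_j$. On $|z|=R$ we have $L_\tau-U_t=(1-t)\log R+c_t+O(1/R)$. Apply Corollary 2.2 and Cauchy's estimate, and let $R\to\infty$. $\square$

### 3.2. A Generic Right-Hand Side

The reverse inequality requires an upper bound for every polynomial of norm at most one. In the Hermitian theory the constraint acts on the roots of that polynomial. Here it acts on an associated vector polynomial. For $P\in\mathcal P_j$, put

$$Y(z)=P_z(A)b,\qquad P_z(\lambda)=\frac{P(z)-P(\lambda)}{z-\lambda}.$$

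Then

$$(zI-A)Y(z)=P(z)b-P(A)b, \tag{3.2}$$

$$\chi(z)Y(z)=P(z)M(z)b-M(z)P(A)b. \tag{3.3}$$

**Lemma 3.2.** *Assume (H1) and (H2), and let $b$ be generic. Suppose that $\|P\|\le1$ and that, along a subsequence,*

$$\tfrac1n\log^+\|Y\|\to y,\qquad \tfrac1n\log^+|P|\to u\qquad\text{a.e.},$$

*where $y$ and $u$ are subharmonic. Then*

$$u=(y-\psi)^+\ \text{ everywhere},\qquad \Delta y\ge\tau\ \text{ on } Z\cap\{y>0\}. \tag{3.4}$$

*Proof.* Divide (3.3) by $\|M(z)b\|$. At almost every $z$, the quantities $|P(z)|$ and $e^{-n(\psi(z)+o(1))}\|Y(z)\|$ differ by at most $e^{o(n)}$. Hence $u=(y-\psi)^+$ a.e., that is,

$$u+L_\tau=\max\{y+L_\sigma,\ L_\tau\}.$$

Both sides are subharmonic, so they agree everywhere.

All four functions are locally bounded on the open set $\{\psi<1\}$, which contains $Z$. There (P3) gives $\Delta u+\tau=\Delta y+\sigma$ on $\{y>\psi\}$. Restrict this identity to $Z$, and use $\sigma(Z)=0$ and $\Delta u\ge0$. $\square$

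**Theorem 3.3.** *Assume (H1), (H2) and (2.4), let $b$ be generic, and let $t<\tau(Z)$. Let $\mu\le\tau$ be a measure of mass $t$ carried by $Z$, and put $V=L_\mu-\min L_\mu$. Then, uniformly over $P\in\mathcal P_j$ with $\|P\|\le1$,*

$$\|Y\|\le e^{n(V+o(1))},\qquad |P|\le e^{n((V-\psi)^++o(1))}. \tag{3.5}$$

*In particular, (2.3) is a norm on $\mathcal P_j$ for large $n$.*

*Proof.* Suppose the first bound fails. Then there are a closed disk $F$, a number $\varepsilon>0$, and a subsequence of polynomials with $\|P\|\le1$ such that

$$\max_F\big(\tfrac1n\log\|Y\|-V\big)\ge\varepsilon.$$

After multiplying $P$ by a constant of modulus at most one, we may assume equality. Since $Y$ has degree less than $j$, we then have $\frac1n\log\|Y(z)\|\le\frac jn\log^+|z|+O(1)$. By (3.2), $\frac1n\log|P|$ is also locally bounded above. Pass to limits $y$ and $u$ as in Lemma 3.2. By (P1),

$$\max_F(y-V)\ge\varepsilon,\qquad y\le t\log^+|z|+O(1).$$

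Let $v=\max\{y,V\}$. On $\{y>V\}$ we have $y>0$, and $\mu$ is carried by $Z$. So (P3) and (3.4) give $\Delta v=\Delta y\ge\mu$ on that set. On $\{y\le V\}$, (P3) gives $\Delta v\ge\Delta V=\mu$.

Thus $v-V$ is subharmonic on $\mathbb C$. It is bounded above, so it equals a constant $\eta\ge\varepsilon$. Then $y=V+\eta>0$ everywhere, and (3.4) yields $\mu=\Delta y\ge\tau$ on $Z$. This contradicts $t<\tau(Z)$.

The first bound is proved. By (3.2) and (3.4), $\frac1n\log^+|P|$ is locally bounded above and each of its limits is at most $(V-\psi)^+$. This function is continuous, so (P1) gives the second bound. $\square$

We can now state the main result of this section.

**Theorem 3.4.** *Assume (H1), (H2) and (2.4), and let $b$ be generic. Suppose that either $\tau(Z)=1$ or $t<t_*$. Then, at every ordinary point $z$,*

$$\frac1n\log k_j(z)\to W_t(z),\qquad\text{and}\qquad \frac1n\log m_j\to c_t. \tag{3.6}$$

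*In particular, if the origin is ordinary, the errors of the method satisfy $\frac1n\log\|e_j\|_B\to-W_t(0)$.*

*Proof.* In both cases $\mu_t$ is carried by $Z$ and $t<\tau(Z)$. For $t<t_*$ this follows from Lemma 2.1(iv) and (2.2). Thus (3.5) holds with $V=U_t$, which gives the upper bound for $k_j$. Apply the same bound to the monic minimizer divided by $m_j$. Cauchy's estimate on large circles then gives $\liminf\frac1n\log m_j\ge c_t$. Theorem 3.1 supplies the reverse inequalities. $\square$

### 3.3. Implications

Assume (H1), (H2) and (2.4), let $b$ be generic, and suppose the origin is an ordinary point of $D$. For $t<t_*$,

$$\|e_j\|_B^{1/j}\to e^{-g(0)}.$$

For $t>t_*$, Theorem 3.1 and Lemma 2.1(iv) show that the upper limit is strictly smaller. So $t_*$ is the exact onset of superlinear convergence, whether or not $\tau(Z)=1$.

If $\tau(Z)=1$, the whole curve is $-U_t(0)$. This is the expression of [BeKu01] with $\tau$ in place of the eigenvalue distribution, although the two measures are then mutually singular.

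For GMRES we have $G=I$, so the origin may also be an ordinary point with $\psi(0)>0$. If $\tau(Z)=1$, there is then no exponential reduction of the residual unless $U_t(0)>\psi(0)$.

## 4. The Roots

Let $p$ denote $\phi_j$ or $\rho_j$, scaled so that $\|p\|=1$. We consider two cases:

**(a)** $\operatorname{supp}\tau=\Gamma$ and $\Omega$ is connected;

**(b)** $t<t_*$.

By (2.2), both fall under Theorem 3.4. In case (a), $\psi$ is superharmonic in $\Omega$ and, by (H2), positive there. Also, $U_t$ is harmonic in $\Omega$, so it is either positive or identically zero there. In case (b), $U_t=0$ on $\Omega$. Define the open set

$$E_t=\{z\in\Omega:\ U_t(z)<\psi(z)\}\ \text{ in case (a)},\qquad E_t=\Omega\ \text{ in case (b)}.$$

**Theorem 4.1.** *Assume (H1), (H2), (2.4), and either (a) or (b). Let $b$ be a standard complex Gaussian vector. For the residual polynomial, assume that the origin is an ordinary point of $D$. Then $\frac1n\log|p|\to0$ in $L^1_{loc}(E_t)$, in probability.*

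*In case (a), suppose further that $\{z\in\Omega:U_t(z)=\psi(z)\}$ has zero area. Then, in either case,*

$$\frac1n\log|p|\to W_t\ \text{ in } L^1_{loc}(\mathbb C),\qquad \frac1n\sum_{p(\lambda)=0}\delta_\lambda\to\Delta W_t\ \text{ weakly}, \tag{4.1}$$

*in probability.*

The area condition excludes at most countably many $t$, since by Lemma 2.1(iii) the sets in question are disjoint. It excludes none if $\operatorname{supp}\sigma$ has zero area and $\Omega\setminus\operatorname{supp}\sigma$ is connected. In that case $U_t-\psi$ is harmonic on this connected set, and it cannot vanish identically because its Laplacian in $\Omega$ is $\sigma$.

The proof occupies the next three subsections. We drop the subscript $t$. Until Section 4.3, $b$ is any generic sequence.

### 4.1. Where the Polynomial Is Large

Put $d(z)=1$ for the orthogonal polynomial and $d(z)=z$ for the residual polynomial. Then $p$ is orthogonal to $\mathcal N=d\,\mathcal P_{j-1}$ in the inner product of (2.3). Put

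$$q=p(A)b,\qquad Q(z)=\langle d(A)M(z)b,\,q\rangle_G .$$

Orthogonality gives $Q\in\mathcal P_{n-j-1}$. It also shows that $d(A)Y(z)$ is orthogonal to $q$ for every $P\in\mathcal P_j$. Hence (3.3) yields

$$\langle d(A)M(z)P(A)b,\,q\rangle_G=P(z)Q(z),\qquad P\in\mathcal P_j. \tag{4.2}$$

**Lemma 4.2.** *We have $\frac1n\log|Q|\to L_\tau-U$ in $L^1_{loc}(D)$. The sequence $\frac1n\log|p|$ is relatively compact in $L^1_{loc}(\mathbb C)$. Each of its limits $v$ satisfies $v=U$ on $D\cup\Gamma$ and $v^+=W$ on $\mathbb C$.*

*Proof.* By (4.2), $S=pQ$ equals $\langle d(A)M(z)q,q\rangle_G$. The function $\frac1n\log|S|-L_\tau$ is therefore subharmonic and at most $o(1)$ in $D$.

If $d=1$, then $S$ is monic of degree $n-1$, so the mean of this function over a fixed large circle is at least $-o(1)$. If $d(z)=z$, then $S(0)=-\chi(0)$, so its value at the origin tends to zero. In both cases (P2) gives $\frac1n\log|S|\to L_\tau$ in $L^1_{loc}(D)$.

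On the other hand, (3.5) and Corollary 2.2 give

$$|p|\le e^{n(U+o(1))},\qquad |Q|\le e^{n(L_\tau-U+o(1))}.$$

Both bounds must therefore be attained in $L^1_{loc}(D)$. With (P1) and (P4), this proves everything except $v^+=W$ on $\Omega$.

If $U=0$ on $\Omega$, that statement is immediate. Otherwise we are in case (a), and there is a point $z_0\in\partial\Omega\subseteq\Gamma$ with $U(z_0)>0$. Let $y$ be a limit associated with $P=p$ in Lemma 3.2, so that $v^+=(y-\psi)^+$. Then $y\le U$ by (3.5), with equality on $\Gamma$.

Take a disk about $z_0$ on which $U>0$. Since $\mu$ is carried by $\Gamma$, (3.4) gives $\Delta y\ge\mu$ on this disk. So $y-U$ is subharmonic there and attains its maximum, zero, at the center. It therefore vanishes on the disk. It is also subharmonic on the connected set $\Omega$, which meets the disk. Hence $y=U$ on $\Omega$, and $v^+=W$. $\square$

### 4.2. Sensitivity to the Right-Hand Side

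It remains to exclude exponentially small values of $p$ on $E$. That an interior lower bound determines the distribution of the roots is a principle of Mhaskar and Saff [MhSa91]. Such a bound can fail for a generic $b$, as we will see in Section 5.1. We show that the failure cannot survive a small random change of $b$.

**Lemma 4.3.** *Let $z_1\in E$. Suppose that $P\in\mathcal P_j$, $\|P\|\le1$ and $\frac1n\log|P(z_1)|\to0$. Then every limit $v$ of $\frac1n\log|P|$ satisfies $v(\xi)\ge0$ at some point $\xi\in\Gamma$ with $U(\xi)=0$.*

*Proof.* By (3.5) and (P2), $v=0$ on the component $E_1$ of $E$ that contains $z_1$. If $U=0$ on $\Omega$, then $E=\Omega$, and any boundary point of $E_1$ will do. So assume case (a) with $U>0$ on $\Omega$.

We first show that $v=0$ on all of $E$. The functions

$$f_n(z)=\tfrac1n\log\|M(z)P(A)b\|-L_\tau(z)$$

are subharmonic and at most $o(1)$ in $\Omega$. On $E$, the left side of (3.3) has norm at most $e^{n(L_\sigma+U+o(1))}$ a.e., which is exponentially smaller than $e^{nL_\tau}$. The first term on the right has norm $e^{n(v+L_\tau+o(1))}$ a.e. Thus, at almost every point of $E$, we have $f_n\to0$ if and only if $v=0$. This holds on $E_1$. By (P2), $f_n\to0$ a.e. in $\Omega$ along a further subsequence. Hence $v=0$ on $E$, and $v\ge0$ on $\overline E$ by upper semicontinuity.

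Now take any $\xi\in\operatorname{supp}\nu$. Then $\xi\in\Gamma$ and $U(\xi)=0$. Suppose that a neighborhood of $\xi$ misses $E$. In that neighborhood $U+L_\sigma\ge L_\tau$, with equality on $\operatorname{supp}\nu$. By (P3), $\mu+\sigma\ge\tau$ on this part of $\operatorname{supp}\nu$. Since $\sigma(\Gamma)=0$, the measure $\nu$ vanishes near $\xi$, a contradiction. Hence $\xi\in\overline E$. $\square$

Fix $z_1\in E$. Let $\kappa\in\mathcal N$ be the normalized reproducing kernel at $z_1$, so that

$$\|\kappa\|=1,\qquad P(z_1)=\kappa(z_1)\,\langle P(A)b,\kappa(A)b\rangle_G\quad\text{for }P\in\mathcal N. \tag{4.3}$$

Taking $P=d$ bounds $|\kappa(z_1)|$ from below, and (3.5) bounds it from above. Thus $\log|\kappa(z_1)|=o(n)$.

Let $\mathcal A$ be the space of polynomials in $A$, with the Frobenius norm $\|\cdot\|_F$. Its dimension is at most $n$.

**Lemma 4.4.** *We have*

$$\max\{|\langle X\kappa(A)b,q\rangle_G|:\ X\in\mathcal A,\ \|X\|_F=1\}\ge e^{-o(n)}.$$

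*Proof.* Suppose the maximum is at most $e^{-\varepsilon n}$ along a subsequence. The matrix $d(A)M(z)$ belongs to $\mathcal A$. So (4.2) and (2.5) give

$$|\kappa Q|\le e^{n(L_\tau-\varepsilon+o(1))}.$$

Let $v$ be a limit of $\frac1n\log|\kappa|$ along this subsequence. By Lemma 4.2, $v\le U-\varepsilon$ on $D$. By (P4), the same holds on $\Gamma$. This contradicts Lemma 4.3. $\square$

### 4.3. A Random Right-Hand Side

**Lemma 4.5.** *If $b$ is a standard complex Gaussian vector and $z_1\in E$, then $\frac1n\log|p(z_1)|\to0$ in probability.*

*Proof.* The upper bound follows from (3.5). For the lower bound, choose $X$ uniformly from the unit sphere of $\mathcal A$ and $s$ uniformly from $[-1,1]$, independently of each other and of $b$. Put

$$b'=(I+s\delta X)b,\qquad \delta=n^{-2}\big(\|G\|\,\|G^{-1}\|\big)^{-1/2}.$$

Given $X$ and $s$, the vector $b'$ is complex Gaussian, and its covariance differs from $I$ by $O(n^{-2})$ in the Frobenius norm. By Pinsker's inequality, the total variation distance between the laws of $b$ and $b'$ tends to zero. It is therefore enough to prove the bound for the polynomial generated by $b'$. We do so conditionally on the sequence $b$, which we may take to be generic.

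For complex $s$ with $|s|<3$, consider the sesquilinear form

$$[P_1,P_2]_s=\big\langle(I+s\delta X)P_1(A)b,\ (I+\bar s\delta X)P_2(A)b\big\rangle_G .$$

It is holomorphic in $s$, and it differs from $[P_1,P_2]_0$ by $O(n^{-2})\|P_1\|\|P_2\|$. For large $n$ there is thus a unique $p_s\in p+\mathcal N$ with $[p_s,P]_s=0$ for all $P\in\mathcal N$. It is holomorphic in $s$, and $\|p_s-p\|=O(n^{-2})$.

Put $F(s)=p_s(z_1)$. Then $|F|\le H:=2k_j(z_1)=e^{o(n)}$. Because $X$ commutes with $A$, the form for real $s$ is the inner product generated by $b'$. The normalized polynomial for $b'$ is therefore a multiple of $p_s$, and its modulus at $z_1$ is at least $|F(s)|/2$.

Differentiate $[p_s,\kappa]_s=0$ at $s=0$ and use (4.3). This gives

$$F'(0)=-\delta\,\kappa(z_1)\,\ell(X),\qquad \ell(X)=\langle Xq,\kappa(A)b\rangle_G+\langle q,X\kappa(A)b\rangle_G .$$

The map $\ell$ is real-linear, and $\ell(X)+i\ell(iX)=2\langle q,X\kappa(A)b\rangle_G$. By Lemma 4.4, $\|\ell\|\ge e^{-o(n)}$. Since $\mathcal A$ has real dimension at most $2n$, we have $|\ell(X)|\ge\|\ell\|/n$ with probability $1-O(n^{-1/2})$. On that event, Cauchy's estimate gives

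$$\max_{|s|\le1}|F(s)|\ge|F'(0)|\ge e^{-o(n)}.$$

Every nonnegative superharmonic function $h$ on $|s|<3$ satisfies

$$\int_{-1}^1h(s)\,ds\le C\inf_{|s|\le1}h(s)$$

with an absolute constant $C$. This holds for positive harmonic functions by Harnack's inequality. It holds for Green functions, uniformly in the pole, because the logarithm is integrable. The Riesz decomposition then gives the general case.

Apply this to $h=\log(H/|F|)$. The integral is $o(n)$, so Markov's inequality gives $\frac1n\log|F(s)|\to0$ in probability. $\square$

*Proof of Theorem 4.1.* Choose one point in each component of $E$. By Lemma 4.5 and a diagonal argument, every subsequence has a further subsequence along which, almost surely, $\frac1n\log|p|\to0$ at all these points. By (P2), it then tends to zero in $L^1_{loc}(E)$. This proves the first assertion.

Together with Lemma 4.2, it shows that every limit $v$ along the further subsequence equals $W$ on $E$, on $D\cup\Gamma$, and on $\{W>0\}$. In case (b) these sets cover the plane. In case (a) they omit only $\{z\in\Omega:U=\psi\}$, which has zero area. The first limit in (4.1) follows.

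Applying $\Delta$ gives the second. No mass escapes to infinity, because $W=U$ near infinity and so $\Delta W$ has mass $t$. $\square$

### 4.4. Implications

Under the hypotheses of Theorem 4.1, the two sets of roots have the same limit, and this limit does not depend on $B$. For $t<t_*$ it is $t\omega$. The roots then follow the equilibrium measure of the outer boundary $\Gamma$, which carries no mass of $\sigma$.

For later times in case (a), the limit has three parts. On the open set $\{U_t>\psi\}$ we have $\Delta W_t=\sigma$, so the roots there reproduce the eigenvalue distribution. On $E_t$ there is no mass. All remaining mass lies on the free boundary $\{U_t=\psi\}$, which contains the boundary of $E_t$. Away from $\Gamma$ and $\operatorname{supp}\sigma$ this is a level set of a harmonic function, and so it consists of analytic arcs.

Nachtigal, Reichel and Trefethen [NRT92] compared the level set $|\rho_j(z)|=\|r_j\|/\|r_0\|$ of the GMRES polynomial with a pseudospectrum; here $r_j$ is the residual. By (4.1), this level is exponentially exceeded, in the sense of convergence in area, exactly where $\psi<U_t$. The relevant pseudospectral threshold is thus $e^{nU_t(z)}$, which depends on both the step and the position.

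## 5. Examples

### 5.1. Banded Toeplitz Matrices

Let $A=(a_{k-i})_{i,k=1}^n$, with symbol

$$a(\zeta)=\sum_{k=-\alpha}^{\beta}a_k\zeta^k,\qquad \alpha,\beta\ge1,\qquad a_{-\alpha}a_\beta\ne0.$$

Order the solutions of $a(\zeta)=z$ so that $|\zeta_1|\le\dots\le|\zeta_{\alpha+\beta}|$. The winding number of $a(\mathbb T)$ about $z$ is the number of solutions in the unit disk, minus $\alpha$.

By the theorems of Schmidt and Spitzer and of Hirschman, the eigenvalues have a limiting distribution $\sigma$. It is carried by the finite union of analytic arcs $\Lambda=\{z:|\zeta_\alpha|=|\zeta_{\alpha+1}|\}$, and

$$L_\sigma=\log|a_\beta\zeta_{\alpha+1}\cdots\zeta_{\alpha+\beta}|. \tag{5.1}$$

Every point outside $\Lambda$ is ordinary. See [BoGr05, Chapter 11] and [DuKu08].

We assume that the curve retraces no arc:

**(S)** There are only finitely many $z$ for which $a(\zeta)=z$ has two or more solutions on $\mathbb T$, counted with multiplicity.

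**Theorem 5.1.** *Under (S), hypotheses (H1) and (H2) hold, with*

$$\psi=\max\{0,\ \log|\zeta_\alpha|,\ -\log|\zeta_{\alpha+1}|\}. \tag{5.2}$$

*The set $D$ is the unbounded component of the complement of $a(\mathbb T)$, and $t_*\ge1/(\alpha+\beta)$.*

*If all winding numbers of $a(\mathbb T)$ lie in $\{-1,0,1\}$, then $\tau$ is the image of $d\theta/2\pi$ under $a(e^{i\theta})$, and $\tau(Z)=1$. Theorem 3.4 then applies for all $0<t<1$. If $a$ is one-to-one on $\mathbb T$, then case (a) of Theorem 4.1 holds as well.*

*Proof.* Let $z\notin\Lambda$ and $|\zeta_\alpha|<r<|\zeta_{\alpha+1}|$. The symbol $a(r\zeta)-z$ has no zeros on $\mathbb T$ and has winding number zero. Its Toeplitz matrices therefore have bounded inverses for large $n$ [BoGr05, Chapter 3]. They are similar to $A-zI$ through $\operatorname{diag}(r^k)$. Hence $\|(zI-A)^{-1}\|=O(e^{n|\log r|})$, and the infimum of $|\log r|$ is the right side of (5.2).

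For the lower bound we use the approximate eigenvectors of [ReTr92]. Suppose that the $\zeta_i$ are distinct and that $|\zeta_{\alpha+1}|<1$. Some combination $x_k$ of $\zeta_1^k,\dots,\zeta_{\alpha+1}^k$ vanishes for $k=1-\alpha,\dots,0$ and has $x_1=1$. For $x=(x_1,\dots,x_n)^T$, only the last $\beta$ entries of $(A-zI)x$ can be nonzero, and they are $O(|\zeta_{\alpha+1}|^n)$. The case $|\zeta_\alpha|>1$ follows by transposition.

Thus $\frac1n\log\|M\|\to L_\sigma+\psi$ a.e. The limit is continuous and subharmonic, and it equals $L_\sigma$ near infinity. It is therefore the potential of a compactly supported probability measure, which proves (H1).

On $\Lambda\cap Z$ we have $|\zeta_\alpha|=|\zeta_{\alpha+1}|=1$, so this set is finite by (S). Since $L_\sigma$ is finite, $\sigma$ has no atoms. This proves (H2).

Let $D_1$ be the unbounded component of the complement of the curve, with Green function $g_1$. In $D_1$ the function $L_\tau=L_\sigma$ is harmonic, so $D_1\subseteq D$. Take $t<1/(\alpha+\beta)$ and $G=I$. For large $n$ there is a coordinate vector $b$ for which the first $j$ multiplications by $A$ involve no truncation. For $P\in\mathcal P_j$ we then have

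$$\|P(A)b\|=\|P\circ a\|_{L^2(\mathbb T)}\ge n^{-1/2}\max_{a(\mathbb T)}|P|.$$

The Bernstein–Walsh inequality gives $k_j\le\sqrt n\,e^{jg_1}$, and so Theorem 3.1 gives $U_t\le tg_1$ in $D_1$. Hence $U_t$ vanishes on $\partial D_1$, and thus everywhere outside $D_1$. It is harmonic in $D_1$, so $U_t=tg_1$. Therefore $\tau$ dominates $t$ times the equilibrium measure of $\partial D_1$. It follows that $D=D_1$ and $t_*\ge t$.

If the winding number about $z$ is $-1$, $0$ or $1$, then (5.1), (5.2) and Jensen's formula give

$$L_\tau(z)=\log|a_\beta|+\sum_i\log^+|\zeta_i|=\frac1{2\pi}\int_0^{2\pi}\log|z-a(e^{i\theta})|\,d\theta .$$

When no other winding numbers occur, this identifies $\tau$. Suppose that, in this case, some point of the curve had $|\zeta_{\alpha+1}|<1$. A small change of $z$ would move a unimodular solution into the disk and produce a winding number of at least two. In the same way, $|\zeta_\alpha|>1$ is impossible on the curve. So the curve lies in $Z$. The last assertion follows from the Jordan curve theorem. $\square$

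If the origin lies in $D$, then $\|A^{-1}\|$ is bounded for large $n$. Both $B=I$ and $B=A^*A$ then satisfy (2.4), for both polynomials.

**Corollary 5.2.** *Suppose that $a$ is one-to-one on $\mathbb T$ and that $a'\ne0$ there. Let $\Phi$ map $D$ conformally onto the exterior of the unit disk, fixing infinity. Then*

$$t_*=1\big/\max_{\mathbb T}|(\Phi\circ a)'|.$$

*Moreover, the open set $O=\{L_\sigma<\min L_\tau\}$ has $\sigma(O)>0$. With $b$, $G$ and the origin as in Theorem 4.1, and for every $t<1$, each compact subset of $O$ contains only $o(n)$ roots of either polynomial, in probability.*

*Proof.* On $\Gamma$ we have $d\omega/d\tau=|(\Phi\circ a)'|$, which gives $t_*$.

The minimum $c$ of $L_\tau$ is attained at a point $z_0\in\Gamma$, and $L_\sigma(z_0)=c$. Only one solution of $a(\zeta)=z_0$ is unimodular, so $z_0\notin\Lambda$. Hence $L_\sigma$ is harmonic near $z_0$. It is nonconstant there, since it is nonconstant in $D$. So it takes values below $c$. Its minimum is attained on $\operatorname{supp}\sigma$, and therefore $\sigma(O)>0$.

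The constant $c$ is a competitor in Lemma 2.1(ii), so $U_t\le L_\tau-c$. Thus $O\subseteq E_t$, and the first assertion of Theorem 4.1 applies. $\square$

A positive fraction of the eigenvalues is therefore missed, in the sense of distribution, for as long as $j/n$ stays away from one.

For a tridiagonal matrix with $|a_1|\ne|a_{-1}|$, the curve is an ellipse and $t_*=1$. The roots stay on the ellipse, and there is no superlinear phase on this scale.

This example also shows why Theorem 4.1 needs a random vector. Take $a_{-1}>a_1>0$ and let $b$ be the first coordinate vector. It is generic, because the first column of the resolvent has the growth rate (5.2). The Ritz values are the eigenvalues of a leading submatrix, and they lie on the focal segment.

If the curve in Corollary 5.2 is positively oriented and $\beta\ge2$, then $t_*<1$. Otherwise $\Phi\circ a$ would be a rotation, and $a$ would have a simple pole at infinity. Thus both phases occur for $a(\zeta)=2+\zeta+(\zeta^2+\zeta^{-1})/5$.

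### 5.2. The Grcar Matrix

The matrix in [MaOt94, Section 5.4] has the symbol $a(\zeta)=-\zeta^{-1}+1+\zeta+\zeta^2+\zeta^3$.

To check (S), write two unimodular solutions as $we^{\pm i\theta}$ with $|w|=1$, and put $s=2\cos\theta$ and $x=\operatorname{Re}w$. The divided difference of $a$ at the two solutions must vanish:

$$w^{-2}+1+sw+(s^2-1)w^2=0.$$

This is impossible for $w=\pm1$. Otherwise, its imaginary and real parts give

$$s+2(s^2-2)x=0,\qquad 1+sx+s^2(2x^2-1)=0.$$

Hence $(s^2-1)(s^2-2)^2=s^2$, and $x$ is determined by $s$. There are only finitely many possibilities, so (S) holds.

Next, $\operatorname{Im}a(e^{i\theta})=\sin\theta\,(4\cos^2\theta+2\cos\theta+1)$. The curve therefore meets the real axis only at $1$ and $3$, and the origin lies in $D$.

By Theorem 5.1, $t_*\ge1/4$. For $t<t_*$ and complex Gaussian $b$, both sets of roots tend to the equilibrium distribution on the outer boundary of the curve. The mean reduction factor of GMRES tends to $e^{-g(0)}$.

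The estimate $\mathcal G_j$ of [MaOt94] consists of those $z$ in the convex hull of the roots of $\phi_j$ for which $1/z$ is in the convex hull of the reciprocal roots of $\rho_j$. If $z\in\Omega$, then $z$ and $1/z$ are interior to the convex hulls of $\Gamma$ and $1/\Gamma$. So, for $t<t_*$, every fixed point of $\Omega$ belongs to $\mathcal G_j$ with probability tending to one, however far it lies from the eigenvalues.

The Grcar curve has small inner loops. For $t>t_*$ we obtain only the bounds of Theorems 3.1 and 3.3.

### 5.3. A Matrix and Its Transpose

Let $n=2h+1$. Let $A$ be zero except on the first subdiagonal, whose first $h$ entries are $1$ and whose last $h$ entries are $1/e$. Take $G=I$ and $b$ Gaussian.

The matrices $A$ and $A^T$ have identical pseudospectra. Inspection of the entries of the resolvent gives

$$\sigma=\delta_0,\qquad \psi=\tfrac12\log^+\frac1{|z|}+\tfrac12\log^+\frac1{e|z|}.$$

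Thus (H1) and (H2) hold, and $\tau$ has uniform mass $\frac12$ on each of the circles $|z|=1$ and $|z|=1/e$. The measure $\mu_t$ fills the outer circle first. Hence $t_*=\tau(Z)=\frac12$ and $c_t=-(t-\frac12)^+$.

For either matrix, $m_j$ is nonincreasing, and $m_0\cdots m_{j-1}$ is the volume spanned by the first $j$ Krylov vectors. For $A$ the full Krylov matrix is triangular, so almost surely

$$\frac1{n^2}\sum_{i<n}\log m_i=\frac{n\log|b_1|-h(h+1)/2}{n^2}\to-\frac18=\int_0^1c_t\,dt .$$

Theorem 3.1 and monotonicity then force $\frac1n\log m_j\to c_t$ for every $t$.

For $A^T$, reverse the order of the coordinates. The $k$th entry of the $i$th Krylov vector, $i\ge0$, is then at most $e^{-i}e^{(k-1-h)^+}\|b\|$ in modulus. The Cauchy–Binet formula gives

$$\limsup\frac1{n^2}\sum_{i<j}\log m_i\le-\tfrac12\big(t^2-\tfrac14\big).$$

For every $t>\frac12$ this is less than $\int_0^tc_s\,ds=-\frac12(t-\frac12)^2$. By monotonicity and bounded convergence, the limit $\frac1n\log m_j\to c_t$ must fail for $A^T$ at times arbitrarily close to $t_*$.

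So, without a condition such as $\tau(Z)=1$, the range $t<t_*$ in Theorem 3.4 cannot be extended past $t_*$. Nor can any other formula based on pseudospectra give the limit of $\frac1n\log m_j$ in general.

## 6. Concluding Remarks

For the matrices considered here, the Hermitian theory carries over with two changes. The constraint comes from the adjugate instead of the determinant, and the growth rate of the resolvent is subtracted from the equilibrium potential. The first change determines the convergence curve. The second produces the arcs on which the roots lie.

Two questions are left open. The first is the limit after $t_*$ for symbols that wind more than once about some points, as the Grcar symbol does. The second is Theorem 4.1 for real Gaussian vectors. Theorem 3.4 covers them, but the proof of Lemma 4.5 uses complex perturbations.

Finally, our hypotheses concern exponentially large quantities. At a fixed precision and for large $n$, rounding errors may change $\sigma$ and $\psi$, and we make no claim about that regime.
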